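# Failure of Weak Uniqueness for Uniformly Elliptic Time-dependent Diffusions in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** A driftless stochastic differential equation with a bounded, measurable and uniformly elliptic coefficient has a unique weak solution on the line. The same holds in the plane if the coefficient does not depend on time, while Nadirashvili showed that uniqueness can fail in dimension three. This work settles the remaining case of time-dependent coefficients in the plane. We construct a diagonal coefficient with three values for which uniqueness in law fails from every starting point, and we show that two values never suffice. We also prove that, in every dimension $d\ge2$, the solutions of a single equation can approximate all driftless diffusions with continuous coefficients of a prescribed ellipticity. The construction starts from the law of large numbers in time that Jia, Ouyang and Zhang use to execute stochastic policies. Fast switching of the volatility lets time play the part of a third space variable, and reduces the problem to two explicit identities between vectors in $\mathbb R^3$.

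## 1. Introduction

**Weak uniqueness with measurable coefficients.** Consider the stochastic differential equation (SDE)

$$
dX_t=\sqrt{a(t,X_t)}\,dW_t \tag{1.1}
$$

in $\mathbb R^d$, where $a$ is Borel, bounded and uniformly positive definite. Such coefficients arise when a volatility is controlled by a feedback policy, since good policies are often discontinuous. Weak solutions always exist [9]. Their law is unique if $a$ is continuous [17]. Without continuity, it is unique if $d=1$, and also if $d=2$ and $a$ does not depend on $t$; see [8] and [17, Section 7.3]. For $d\ge3$, Nadirashvili [14] found a time-independent coefficient for which uniqueness fails; see also Safonov [15].

**The planar case.** These results cover every combination of dimension and time dependence except one. This paper addresses the following questions.

**Q1.** Is the law of a solution to (1.1) unique when $d=2$ and $a$ depends on time?

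**Q2.** If not, how simple can the coefficient be, and how different can the solutions be?

We know of no earlier answer to Q1.

**Our contributions.**

- We answer Q1 in the negative. There is a periodic coefficient with the three values $I$, $\operatorname{diag}(2000,1)$ and $\operatorname{diag}(1,2000)$ for which (1.1) has solutions with different marginals from every starting point (Theorem 4.1).
- We show that three is the least possible number of values. Uniqueness holds whenever the values lie on a line segment (Theorem 4.2).
- For $d\ge2$, we construct one equation whose solutions approximate, to a given accuracy, every driftless diffusion with a continuous coefficient of a given ellipticity (Theorem 4.3). To our knowledge this is new also for $d\ge3$.
- We deduce non-uniqueness for the planar Fokker–Planck and backward Kolmogorov equations, and for the value of a measurable stochastic policy (Section 5).

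**Our approach and the main difficulty.** Jia, Ouyang and Zhang [6] show that switching among volatilities on a fine time grid produces the diffusion with the averaged covariance. The switching sequence can be frozen [6, Theorem 4.3], so the averaging is achieved by a deterministic time-dependent coefficient. We use this principle with a periodic schedule in place of random draws.

A planar covariance can then be produced by oscillation in any of the three variables $t,x_1,x_2$. In suitable coordinates the three averaging rules have the same form (Lemma 6.1). We apply them repeatedly to two different covariances, using the same pattern for both. Each step barely changes the two laws, while the two coefficients come to agree on a larger set.

The difficulty is to keep the ellipticity bounded. Making the coefficients agree on part of a region pushes them further apart on the rest. With three directions there is a second operation, which nearly halves their discrepancy. Alternating the two operations gives a self-similar scheme in which the discrepancy contracts.

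**Most related works.** The closest results are those of Nadirashvili [14] and Safonov [15]. We follow their plan of building two sequences of coefficients, oscillating on ever finer scales, with a common limit but different limiting solutions. Their examples need three space variables, and our proofs do not use them.

Averaging in time goes back to Khasminskii [7], and periodic averaging in space to Freidlin [4]. Our infinite splitting tree is akin to the staircase laminates of Faraco [3] and Conti, Faraco and Maggi [2]. Uniqueness under structural conditions on the discontinuities is proved in [1, 10, 11]. Krylov [12] and Silvestre [16] give parabolic counterexamples in one and two space variables, which concern Sobolev solvability and regularity rather than uniqueness in law. Theorem 4.2 adapts the classical $L^2$ perturbation method of [17, Section 7.3].

**Organization of the paper.** Section 2 collects the classical results that we use. Section 3 introduces switched dynamics and splitting trees. Section 4 states the main results, and Section 5 gives applications. The main proofs are in Section 6, and two convergence lemmas are proved in Appendix A.

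## 2. Preliminary

### 2.1. The martingale problem

For $\lambda\in(0,1)$, let $\mathbb S_\lambda$ be the set of symmetric $d\times d$ matrices with eigenvalues in $[\lambda,1/\lambda]$. A *coefficient* is a Borel map $a:\mathbb R^{1+d}\to\mathbb S_\lambda$, for some $\lambda$.

Let $X$ be the canonical process on $C([0,\infty);\mathbb R^d)$. Given a starting point $z=(t_0,x)$, write $Z_t=(t_0+t,X_t)$. We denote by $\mathcal M(a,z)$ the set of laws under which $X$ is a martingale with

$$
X_0=x,\qquad \langle X\rangle_T=\int_0^T a(Z_t)\,dt\quad\text{for all }T\ge0 .
$$

These are the laws of the weak solutions of (1.1) started at $z$, with time counted from $t_0$. We write $d_P$ for the Prokhorov distance between laws.

### 2.2. Classical results

**(F1)** The set $\mathcal M(a,z)$ is nonempty for every coefficient $a$ and every $z$ [9, Section 2.6].

**(F2)** If $a$ has values in $\mathbb S_\lambda$ and $P\in\mathcal M(a,z)$, then for all Borel $f$,

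$$
\mathbb E^P\int_0^T|f(Z_t)|\,dt\le C(d,\lambda,T)\,\|f\|_{L^{d+1}(\mathbb R^{1+d})}.
$$

This is Krylov's estimate [9, Section 2.3]. In particular, changing a coefficient on a Lebesgue null set does not change $\mathcal M(a,z)$.

**(F3)** Each $\mathcal M(a,z)$ is a singleton if $a$ is continuous. The same is true if, for every $z$, all elements of $\mathcal M(a,z)$ have the same one-time marginals [17, Theorems 7.2.1 and 6.2.3].

**(F4)** Classical solutions of $\partial_tv+\frac12\operatorname{Tr}(a\nabla^2v)=f$ satisfy interior Hölder estimates that depend only on $d$, $\lambda$, $\|v\|_\infty$ and $\|f\|_\infty$ [13].

## 3. Probabilistic Setup for Aggregated and Switched Dynamics

Since uniqueness is in question, we compare sets of solutions. Fix a nonempty compact set $K\subset\mathbb R^{1+d}$ of starting points, and define

$$
\mathcal G(a)=\{(z,P):z\in K,\ P\in\mathcal M(a,z)\},\qquad
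\Delta(a',a)=\sup_{y\in\mathcal G(a')}\operatorname{dist}(y,\mathcal G(a)).
$$

The distance between two pairs is $|z-z'|+d_P(P,P')$. The quantity $\Delta$ is not symmetric, but it satisfies the triangle inequality.

**Lemma 3.1.** *Let $a_n$ and $a$ be coefficients with values in a common $\mathbb S_\lambda$. Suppose there is an open set $U\subset\mathbb R^{1+d}$ of full measure such that, for all $\varphi\in C_c^\infty(U)$ and $T>0$,*

$$
\sup_{(z,P)\in\mathcal G(a_n)}\mathbb E^P\left|\int_0^T\varphi(Z_t)\,(a_n-a)(Z_t)\,dt\right|\longrightarrow0. \tag{3.1}
$$

*Then every sequence $y_n\in\mathcal G(a_n)$ is relatively compact, and all its limit points lie in $\mathcal G(a)$. In particular, $\Delta(a_n,a)\to0$. Condition (3.1) holds if $a_n\to a$ almost everywhere.*

The proofs of this lemma and the next are given in Appendix A.

### 3.1. Switched dynamics

A *direction* is a linear form $\ell$ on $\mathbb R^{1+d}$ of one of two kinds. Each comes with a function $w_\ell$ on positive definite matrices:

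- the *temporal* direction $\ell(t,x)=t$, with $w_\ell(c)=1$;
- a *spatial* direction $\ell(t,x)=e\cdot x$, where $|e|=1$, with $w_\ell(c)=e\cdot ce$.

**Definition 3.1.** Let $c,c_1,\dots,c_m$ be positive definite, and let $p_1,\dots,p_m>0$ have sum one. We say that $c$ *splits* into $(c_k)$ along $\ell$ with weights $(p_k)$ if

$$
\sum_{k=1}^m p_k\,\frac{c_k-c}{w_\ell(c_k)}=0. \tag{3.2}
$$

For the temporal direction, (3.2) says that $c=\sum_kp_kc_k$, which is the aggregated covariance of [6]. Splittings are preserved when all matrices are multiplied by the same positive constant. They are also preserved by orthogonal changes of the space variables.

Suppose that $a=c$ on an open set $U$, and that a splitting of $c$ is given. Choose disjoint open intervals $I_k\subset(0,1)$ of lengths $p_k$. To *execute the splitting on $U$ at frequency $N\in\mathbb N$* means to replace $c$ by $c_k$ on the open set

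$$
\{z\in U:\ N\ell(z)\bmod 1\in I_k\},\qquad k=1,\dots,m. \tag{3.3}
$$

These sets cover $U$ up to a null set.

**Lemma 3.2.** *Let $a$ be constant on each of finitely many disjoint open sets whose union has full measure. On some of these sets, fix a splitting of the value of $a$. Let $a_N$ be obtained by executing these splittings at frequency $N$. Then $\Delta(a_N,a)\to0$ as $N\to\infty$.*

### 3.2. Splitting trees

Let $\Gamma$ be a finite index set. Consider finitely many rooted trees, possibly of infinite depth, in which each node has finitely many children. A node without children is a *leaf*.

Each node $v$ carries matrices $(c_v^\gamma)_{\gamma\in\Gamma}$. Each non-leaf node $v$ also carries a direction $\ell_v$, and positive weights $p_{v'}$ on its children $v'$ with sum one. The directions and weights do not depend on $\gamma$. Let $\pi_v$ be the product of the weights on the path from the root to $v$.

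**H.1.**

1. *All the matrices $c_v^\gamma$ lie in a common $\mathbb S_\lambda$.*
2. *For every $\gamma$ and every non-leaf $v$, the matrix $c_v^\gamma$ splits into the matrices $(c^\gamma_{v'})$ of its children, along $\ell_v$ and with weights $(p_{v'})$.*
3. *At a leaf, $c_v^\gamma$ does not depend on $\gamma$.*
4. *The sum of $\pi_v$ over the non-leaf nodes of depth $n$ tends to zero as $n\to\infty$.*

Assign to the roots $v$ disjoint open sets $U_v$ whose union has full measure, and put $a_0^\gamma=c_v^\gamma$ on $U_v$. The next result merges the coefficients $a_0^\gamma$ into one.

**Proposition 3.1.** *Suppose (H.1) holds, and let $\varepsilon>0$. There are a coefficient $a$, whose values are leaf matrices, and coefficients $a_n^\gamma$ with values in $\mathbb S_\lambda$, such that for all $\gamma\in\Gamma$,*

$$
a_n^\gamma\to a\quad\text{a.e.},\qquad \sup_n\Delta(a_n^\gamma,a_0^\gamma)\le\varepsilon .
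$$

*For all $z\in K$ and $\gamma\in\Gamma$, there is $P\in\mathcal M(a,z)$ with $\operatorname{dist}((z,P),\mathcal G(a_0^\gamma))\le\varepsilon$.*

*If there is a single root, its set is $\mathbb R^{1+d}$, and all directions are coordinates, then these coefficients can be taken $\mathbb Z^{1+d}$-periodic.*

*Proof.* See Section 6.1. ∎

## 4. Non-uniqueness of Weak Solutions

### 4.1. A self-similar tree

It remains to find a tree satisfying (H.1) whose root matrices are different. For $0<s\le\frac12$ and $\frac78\le q<1$, define

$$
\kappa=\frac4{4-3s^2},\quad \theta=\frac{\kappa}{2q},\quad M=\frac{\kappa-\theta}{1-\theta},\quad p=\frac{qs}{2-s^2},\quad \tau=\frac{1-q}{1-p}. \tag{4.1}
$$

Then $p\in(0,1)$, $\theta\le64/91$ and $1<\kappa\le M$. Moreover, $M\to1$ as $s\to0$ and $q\to1$.

For $F=(F_0,F_1,F_2)\in(0,\infty)^3$, write

$$
c(F)=\operatorname{diag}(F_1/F_0,\ F_2/F_0).
$$

**Proposition 4.1.** *Let $d=2$, and let $\Gamma$ be a finite subset of $(-1/M,1/M)$. There is a tree satisfying (H.1), with directions among $t,x_1,x_2$, whose root matrices are*

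$$
\operatorname{diag}\Big(\frac{s}{1-r},\ \frac{1+r}{1-r}\Big),\qquad r\in\Gamma. \tag{4.2}
$$

*Every leaf matrix equals $c(F)$ for a permutation $F$ of $(\tau s,\ \tau s^2,\ 2-s^2)$.*

*Proof.* See Section 6.2. ∎

**Example 4.1.** Take $s=1/2$ and $q=7/8$. Then

$$
\kappa=\tfrac{16}{13},\quad\theta=\tfrac{64}{91},\quad M=\tfrac{16}9,\quad p=\tfrac14,\quad\tau=\tfrac16,
$$

so $\Gamma=\{0,\frac12\}$ is allowed. The leaf vectors are proportional to permutations of $(2,1,42)$.

Multiply all matrices by $42$. The root matrices become $\operatorname{diag}(21,42)$ and $\operatorname{diag}(42,126)$. Up to the order of their entries, the leaf matrices become

$$
\operatorname{diag}(1,2),\qquad\operatorname{diag}(21,882),\qquad\operatorname{diag}(84,1764). \tag{4.3}
$$

### 4.2. Coefficients with three values

For $d=2$ and $z=(t_0,x_1,x_2)$, let

$$
V(z,P)=\mathbb E^P\big|X_1^{(2)}-x_2\big|^2
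$$

be the variance of the second coordinate after one unit of time.

**Theorem 4.1.** *There is a $\mathbb Z^3$-periodic Borel map*

$$
a:\mathbb R\times\mathbb R^2\to\{I,\ \operatorname{diag}(2000,1),\ \operatorname{diag}(1,2000)\}
$$

*such that, for every starting point $z$, there are $P,P'\in\mathcal M(a,z)$ with*

$$
V(z,P)\le43,\qquad V(z,P')\ge125 .
$$

*Proof.* See Section 6.3. ∎

The constant $2000$ has not been optimized. The number of values, however, cannot be reduced.

**Theorem 4.2.** *Let $d=2$, and let $a$ be a coefficient with values in the line segment between two positive definite matrices. Then $\mathcal M(a,z)$ is a singleton for every $z$.*

*Proof.* See Section 6.4. ∎

*Remark 4.1.* Switching in time is essential, since spatial splittings alone would give a time-independent planar coefficient. It takes the place of a third space variable in an exact sense. Replace each matrix $c$ in the tree by $\operatorname{diag}(1,c)$, and replace $t$ by the new space coordinate. Temporal splittings then become spatial ones. Proposition 3.1 now gives a time-independent diagonal counterexample in $\mathbb R^3$, which recovers the non-uniqueness found in [14].

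### 4.3. One equation that approximates all diffusions

For a continuous coefficient $b$, let $P^b$ be the unique element of $\mathcal M(b,0)$.

**Theorem 4.3.** *Let $d\ge2$, $\lambda\in(0,1)$ and $\varepsilon>0$. There is a coefficient $a$ with finitely many values such that, for every continuous $b:\mathbb R^{1+d}\to\mathbb S_\lambda$, some $P\in\mathcal M(a,0)$ satisfies $d_P(P,P^b)\le\varepsilon$.*

*Proof.* See Section 6.5. ∎

The ellipticity constant of $a$ in this theorem depends on $d$, $\lambda$ and $\varepsilon$.

## 5. Applications

In this section $d=2$, $a$ is the coefficient of Theorem 4.1, and $P,P'$ are the two solutions started at the origin.

### 5.1. Value of a stochastic policy

The analysis in [6] assumes that the aggregated dynamics of a stochastic policy is well posed. This does not follow from ellipticity, even if every action has probability bounded away from zero.

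Indeed, take three actions with zero drift and the constant covariances

$$
\tfrac12I,\qquad\operatorname{diag}(4000,\tfrac12),\qquad\operatorname{diag}(\tfrac12,4000).
$$

The three values of $a$ lie strictly inside the triangle with these vertices. Hence the barycentric coordinates of $a(t,x)$ define a Borel stochastic policy with probabilities bounded below, and its aggregated covariance is $a$. For the terminal reward $x_2^2$ at time $1$, one solution gives this policy a value of at most $43$, and another gives it at least $125$.

### 5.2. Fokker–Planck equation

By Itô's formula, the marginals of $P$ and $P'$ are weakly continuous families of probability measures that solve

$$
\partial_t\mu=\tfrac12\partial_{x_1}^2(a_{11}\mu)+\tfrac12\partial_{x_2}^2(a_{22}\mu),\qquad\mu_0=\delta_0,
$$

in the sense of distributions. They differ at time $1$.

Both martingales have $a$ as a version of their Markovian projection in the sense of Gyöngy [5]. Thus a bounded, uniformly elliptic local covariance need not determine the marginals of a planar martingale.

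### 5.3. Backward Kolmogorov equation

Smoothing the coefficient does not single out a solution.

**Proposition 5.1.** *There are two sequences $(\tilde a_n)$ and $(\tilde a_n')$ of smooth periodic coefficients, with values in a common $\mathbb S_\lambda$, that both converge to $a$ almost everywhere and have the following property. Let $v_n$ be the classical solution of quadratic growth of*

$$
\partial_tv+\tfrac12\operatorname{Tr}(\tilde a_n\nabla^2v)=0\quad\text{on }[0,1)\times\mathbb R^2,\qquad v(1,x)=x_2^2,
$$

*and define $v_n'$ in the same way from $\tilde a_n'$. Then $v_n(0,0)\le43$ and $v_n'(0,0)\ge125$ for all $n$.*

*Proof.* See Section 6.3. ∎

## 6. Proofs of Main Results

### 6.1. Proof of Proposition 3.1

We define the sets $U_v$ by induction on the depth of $v$. Suppose they are defined up to depth $n-1$. For each non-leaf $v$ of depth $n-1$, execute its splitting on $U_v$ at a frequency $N_n$, and give its children the sets (3.3). These sets do not depend on $\gamma$.

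Put $a_n^\gamma=c_v^\gamma$ on $U_v$ whenever $v$ has depth $n$ or is a leaf of smaller depth. On the remaining null set, put $a_n^\gamma=I$.

Let $Q_m=[-m,m]^{1+d}$. We choose $N_n$ so large that

$$
\Delta(a_n^\gamma,a_{n-1}^\gamma)\le2^{-n}\varepsilon\quad\text{for all }\gamma\in\Gamma, \tag{6.1}
$$

and so that, for each node $v'$ of depth $n$ with parent $v$,

$$
|U_{v'}\cap Q_m|\le(1+2^{-n})\,p_{v'}\,|U_v\cap Q_m|,\qquad m=1,\dots,n. \tag{6.2}
$$

There are finitely many conditions. Condition (6.1) holds for large $N_n$ by Lemma 3.2. Condition (6.2) holds for large $N_n$ because the function $\mathbf 1_{I_k}(N\ell(\cdot)\bmod1)$ converges weak-$*$ to the length of $I_k$.

Fix $m$. If $v'$ has depth $n>m$ and $v$ is its ancestor of depth $m$, then (6.2) gives

$$
|U_{v'}\cap Q_m|\le3\,|Q_m|\,\pi_{v'}/\pi_v .
$$

There are finitely many such $v$. By (H.1)(4), the part of $Q_m$ covered by the sets of non-leaf nodes of depth $n$ has measure tending to zero. Hence almost every point belongs to the set of a leaf.

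Define $a$ to be the corresponding leaf matrix on each such set, and a fixed leaf matrix elsewhere. By (H.1)(3), $a_n^\gamma\to a$ almost everywhere for every $\gamma$. Summing (6.1) gives $\Delta(a_n^\gamma,a_0^\gamma)\le\varepsilon$.

Given $z\in K$ and $\gamma$, choose $P_n\in\mathcal M(a_n^\gamma,z)$ by (F1). By Lemma 3.1, a subsequence converges to some $P\in\mathcal M(a,z)$. The bound $\operatorname{dist}((z,P_n),\mathcal G(a_0^\gamma))\le\varepsilon$ passes to the limit.

Finally, the frequencies are integers. Under the last hypothesis of the proposition, all the sets $U_v$ are therefore periodic. ∎

### 6.2. Proof of Proposition 4.1

Write $\ell_0=t$, $\ell_1=x_1$ and $\ell_2=x_2$. The following lemma puts these directions on an equal footing.

**Lemma 6.1.** *Let $F,F',F''\in(0,\infty)^3$, $\alpha\in(0,1)$ and $i\in\{0,1,2\}$. Suppose that*

$$
F=\alpha F'+(1-\alpha)F'',\qquad F_i'=F_i''=F_i .
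$$

*Then $c(F)$ splits into $c(F')$ and $c(F'')$ along $\ell_i$, with weights $\alpha$ and $1-\alpha$.*

*Proof.* The matrix $F_0\,c(F)=\operatorname{diag}(F_1,F_2)$ is linear in $F$. Therefore

$$
\alpha F_0'\big(c(F')-c(F)\big)+(1-\alpha)F_0''\big(c(F'')-c(F)\big)=0 .
$$

For each of the three values of $i$, we have $w_{\ell_i}(c(F'))=F_i/F_0'$ and $w_{\ell_i}(c(F''))=F_i/F_0''$. Dividing by $F_i$ gives (3.2). ∎

*Proof of Proposition 4.1.* We label each node by a pair $(F,u)$ of vectors in $\mathbb R^3$ and give it the matrix $c(Fu)$, where $Fu$ is the componentwise product. Only $u$ will depend on $r$. Its positivity is checked in Step 3. Multiplying $F$ by a positive constant does not change the matrix.

Let $\mathbf 1=(1,1,1)$, and let $(i,j,k)$ be a permutation of $(0,1,2)$. We call a node *regular with data* $(i,j,k;m,\rho)$, where $m,\rho\in\mathbb R$, if after such a rescaling

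$$
F=(s,1,1),\qquad u=m\mathbf 1+\rho\,(0,-1,1).
$$

Here and in Steps 1 and 2, components are listed in the order $(i,j,k)$. The root is regular with data $(1,0,2;1,r)$, so its matrix is (4.2).

**Step 1: reducing the discrepancy.** Split a regular node along $\ell_i$, with weights $\frac12,\frac12$, into

$$
\begin{aligned}
F^+&=(s,\ s^2,\ 2-s^2), & u^+&=m\mathbf 1+\kappa\rho\,(0,\tfrac12,1),\\
F^-&=(s,\ 2-s^2,\ s^2), & u^-&=m\mathbf 1-\kappa\rho\,(0,1,\tfrac12).
\end{aligned}
$$

The $i$-th components of $Fu$, $F^+u^+$ and $F^-u^-$ all equal $sm$. Moreover,

$$
\tfrac12\big(F^+u^++F^-u^-\big)=mF+\kappa\rho\,\frac{4-3s^2}{4}\,(0,-1,1)=Fu .
$$

So Lemma 6.1 applies.

The same regular node also has data $(i,k,j;m,-\rho)$, and for these data the child $(F^-,u^-)$ is the plus child. It therefore suffices to describe how a plus child is split.

**Step 2: restoring the shape.** Split $(F^+,u^+)$ along $\ell_k$, with weights $p,1-p$, into

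$$
\begin{aligned}
F'&=(2-s^2)\,(1,\ s,\ 1), & u'&=(m+\kappa\rho)\mathbf 1-\theta\rho\,(2,1,0),\\
F''&=(\tau s,\ \tau s^2,\ 2-s^2), & u''&=(m+\kappa\rho)\mathbf 1 .
\end{aligned}
$$

The $k$-th components of $F^+u^+$, $F'u'$ and $F''u''$ all equal $(2-s^2)(m+\kappa\rho)$. For $l\in\{i,j\}$, the definitions (4.1) give

$$
pF_l'=qF_l^+,\qquad(1-p)F_l''=(1-q)F_l^+ .
$$

Since $2q\theta=\kappa$, we also have $qu'+(1-q)u''=u^+$. Hence

$$
pF'u'+(1-p)F''u''=F^+u^+,
$$

and Lemma 6.1 applies again.

We declare $(F'',u'')$ a leaf. The vector $u''$ is a multiple of $\mathbf 1$, so the leaf matrix is $c(F'')$, which does not depend on $r$. The other child $(F',u')$ is regular with data $(j,i,k;m',\rho')$, where

$$
m'=m+(\kappa-\theta)\rho,\qquad\rho'=\theta\rho .
$$

We repeat Steps 1 and 2 from this child. The directions, the weights and the vectors $F$ are determined without reference to $r$.

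**Step 3: ellipticity.** Attach to a regular node the interval $J=[m-M|\rho|,\ m+M|\rho|]$. As $1<\kappa\le M$, it contains all entries of $u$, $u^+$, $u^-$ and $u''$. It also contains the interval of the next regular node, because

$$
|m'-m|+M|\rho'|=(\kappa-\theta+M\theta)|\rho|=M|\rho| .
$$

By induction, every entry of every $u$ lies in $[1-M|r|,\ 1+M|r|]$, which is a compact subset of $(0,\infty)$. Up to rescaling, only finitely many vectors $F$ occur. This proves (H.1)(1).

Steps 1 and 2 give (H.1)(2) and (H.1)(3). The non-leaf nodes of depth $2n$ have total weight $p^n$, and so do those of depth $2n+1$. This proves (H.1)(4). ∎

### 6.3. Proofs of Theorem 4.1 and Proposition 5.1

*Proof of Theorem 4.1.* Take the tree of Example 4.1, with all matrices multiplied by $42$. The convex hull of the three matrices in the theorem is

$$
\{\operatorname{diag}(y_1,y_2):\ y_1\ge1,\ y_2\ge1,\ y_1+y_2\le2001\}.
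$$

It contains all the leaf matrices, by (4.3). Split each leaf in the temporal direction into these three matrices, omitting any child of weight zero. The enlarged tree still satisfies (H.1), for some $\lambda$.

Let $K=[0,1]^3$, and let $\mathcal K$ be the union of the sets $\mathcal G(b)$ over all coefficients $b$ with values in $\mathbb S_\lambda$. By the Burkholder–Davis–Gundy inequality and Kolmogorov's criterion, $\mathcal K$ is relatively compact, and the fourth moments of $X_1$ are bounded on it. Hence $V$ is uniformly continuous on $\mathcal K$. Choose $\varepsilon>0$ so that $V$ changes by at most $1$ between points of $\mathcal K$ at distance at most $3\varepsilon$.

Apply Proposition 3.1 with this $\varepsilon$ and with the set $\mathbb R^3$ at the root. The coefficients $a_0^0$ and $a_0^{1/2}$ are constant, and

$$
V=42\ \text{ on }\mathcal G(a_0^0),\qquad V=126\ \text{ on }\mathcal G(a_0^{1/2}).
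$$

This gives $P$ and $P'$ for every $z\in K$. Periodicity extends the conclusion to all $z$. ∎

*Proof of Proposition 5.1.* For $r\in\{0,\frac12\}$, let $a_n^r$ be the coefficients from the preceding proof. Their mollifications are smooth and periodic, take values in $\mathbb S_\lambda$, and converge to $a_n^r$ almost everywhere. By Lemma 3.1, we can choose a mollification $\tilde a_n^r$ with

$$
\Delta(\tilde a_n^r,a_n^r)\le\varepsilon,\qquad\|\tilde a_n^r-a_n^r\|_{L^1(K)}\le2^{-n}.
$$

Then $\tilde a_n^r\to a$ almost everywhere, and $\Delta(\tilde a_n^r,a_0^r)\le2\varepsilon$.

By the Feynman–Kac formula, the solution of the backward equation with coefficient $\tilde a_n^r$ takes at the origin the value $V(0,\tilde P)$, where $\tilde P\in\mathcal M(\tilde a_n^r,0)$. The choice of $\varepsilon$ gives the claim, with $\tilde a_n=\tilde a_n^0$ and $\tilde a_n'=\tilde a_n^{1/2}$. ∎

### 6.4. Proof of Theorem 4.2

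Write $a=\bar c+\vartheta D$, where $\vartheta$ is Borel, $|\vartheta|\le1$, and $\bar c\pm D$ are positive definite. There is $\eta<1$ such that $|\xi\cdot D\xi|\le\eta\,\xi\cdot\bar c\,\xi$ for all $\xi$. Put

$$
\mathcal L=\tfrac12\operatorname{Tr}(\bar c\,\nabla^2),\qquad\mathcal Q=\tfrac12\operatorname{Tr}(D\nabla^2).
$$

Let $G$ be the fundamental solution of $\partial_t+1-\mathcal L$ supported in $\{t\ge0\}$. It is $e^{-t}$ times a planar heat kernel, so $G\in L^{6/5}(\mathbb R^3)$. By Plancherel's theorem,

$$
\|\mathcal Q(G*f)\|_2\le\eta\|f\|_2. \tag{6.3}
$$

The same bound holds for the time reversal of $G$.

After a time shift, let $z=(0,x)$ and $P\in\mathcal M(a,z)$. By (F2), the measure $f\mapsto\mathbb E^P\int_0^\infty e^{-t}f(Z_t)\,dt$ has a density $g\in L^1$, and $g$ belongs to $L^{3/2}$ on bounded time strips. We show that $g$ does not depend on $P$.

**Step 1: square integrability at positive times.** Let $\zeta(t)$ be smooth and nondecreasing, with $\zeta=0$ for $t\le\delta/2$ and $\zeta=1$ for $t\ge\delta$. By Itô's formula, $h=\zeta g$ satisfies

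$$
(\partial_t+1-\mathcal L)h=\mathcal Q(\vartheta h)+\zeta'g
$$

in the sense of distributions. Let the subscript $\epsilon$ denote convolution with a nonnegative mollifier. Since $h\ge0$, we have $|(\vartheta h)_\epsilon|\le h_\epsilon$. Then (6.3) and Young's inequality give

$$
\|h_\epsilon\|_2\le\eta\|h_\epsilon\|_2+\|G\|_{6/5}\,\|\zeta'g\|_{3/2}.
$$

The norm $\|h_\epsilon\|_2$ is finite, so it is bounded uniformly in $\epsilon$. Thus $h\in L^2$.

**Step 2: identification of $g$.** Fix $f\in C_c^\infty(\mathbb R^3)$, and let $\vartheta_n$ be mollifications of $\vartheta$ converging to it almost everywhere. Let $v_n$ be the bounded classical solution of

$$
(\partial_t-1+\mathcal L+\vartheta_n\mathcal Q)v_n=-f
$$

that vanishes for large $t$. The coefficients are smooth with bounded derivatives, so the derivatives of $v_n$ are bounded and square integrable on $\{t>0\}$. The time-reversed form of (6.3) gives

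$$
\|\mathcal Qv_n\|_{L^2(t>0)}\le\eta\big(\|f\|_2+\|\mathcal Qv_n\|_{L^2(t>0)}\big),
$$

so these norms are bounded in $n$.

We also have $|v_n|\le\|f\|_\infty$. By (F4), a subsequence of $(v_n)$ converges locally uniformly to a bounded continuous function $v$. This subsequence is chosen without reference to $P$.

Itô's formula for $e^{-t}\zeta(t)v_n(Z_t)$ yields

$$
\int hf=\int\zeta'g\,v_n+\int h\,(\vartheta-\vartheta_n)\,\mathcal Qv_n .
$$

The last term tends to zero, since $h(\vartheta-\vartheta_n)\to0$ in $L^2$ by Step 1. Hence

$$
\int\zeta gf=\int_0^\infty\zeta'(t)\,e^{-t}\,\mathbb E^P v(Z_t)\,dt .
$$

Letting $\delta\to0$ gives $\int gf=v(z)$. So $g$ does not depend on $P$. By path continuity, neither do the one-time marginals. The theorem follows from (F3). ∎

### 6.5. Proof of Theorem 4.3

Take $K=\{0\}$. The laws $P^b$ form a tight family. Choose finitely many continuous coefficients $(b^\gamma)_{\gamma\in\Gamma}$ with values in $\mathbb S_\lambda$ whose laws form an $\varepsilon/3$-net of this family.

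**Step 1: rank-one decomposition.** There are unit vectors $e_1,\dots,e_m$ and $R>1$ such that every $c\in\mathbb S_\lambda$ can be written as

$$
c=\frac1m\sum_{k=1}^m\beta_k(c)\,e_ke_k^\top,\qquad\beta_k(c)\in[1/R,R]. \tag{6.4}
$$

Indeed, each $c\in\mathbb S_\lambda$ is interior to a simplex with positive definite vertices, and each vertex is a positive combination of matrices $ee^\top$. By compactness, $\mathbb S_\lambda$ lies in the interior of a cone generated by finitely many matrices $e_ke_k^\top$. For some $\beta_0>0$, this cone contains $c-\frac{\beta_0}{m}\sum_ke_ke_k^\top$ for all $c\in\mathbb S_\lambda$. This gives the lower bound in (6.4), and taking traces gives the upper bound.

Choose orthogonal matrices $O_k$ with second column $e_k$, and set

$$
C_k^s(\beta)=O_k\operatorname{diag}\big(\tfrac s2(1+\beta),\ \beta,\ s,\dots,s\big)O_k^\top .
$$

Then $C_k^s(\beta)=\beta e_ke_k^\top+O(s)$, uniformly for $\beta\in[1/R,R]$.

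The first two entries of this diagonal matrix are those of (4.2) for $r=(\beta-1)/(\beta+1)$, and $|r|\le(R-1)/(R+1)$. Take $q=1-s$. Since $M\to1$ as $s\to0$, all these values satisfy $M|r|<1$ when $s$ is small. Append the constant block $sI$ to every matrix in the tree of Proposition 4.1, and change variables by $O_k$. For any finite family of values of $\beta$, this gives a tree satisfying (H.1), with root matrices $C_k^s(\beta)$ and finitely many leaf values.

**Step 2: approximation of the net.** For $s=1/n$, divide $(-n,n)^{1+d}$ into open cubes of side $s$, and take the exterior of the large cube as one more cell. Choose a point $z_U$ in each cell $U$, and put

$$
b_s^\gamma=\frac1m\sum_{k=1}^mC_k^s\big(\beta_k(b^\gamma(z_U))\big)\quad\text{on }U. \tag{6.5}
$$

For small $s$ these coefficients take values in $\mathbb S_{\lambda/2}$, and $b_s^\gamma\to b^\gamma$ almost everywhere as $s\to0$. By Lemma 3.1, we can fix $s$ small enough for Step 1 and such that $\Delta(b_s^\gamma,b^\gamma)\le\varepsilon/3$ for all $\gamma$.

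**Step 3: merging.** Give each cell a root with the matrices (6.5). Split it in the temporal direction, with equal weights, into the $m$ matrices $C_k^s(\beta_k(b^\gamma(z_U)))$. Continue from these children with the trees of Step 1. The resulting finite family of trees satisfies (H.1) and has finitely many leaf values.

Proposition 3.1, with tolerance $\varepsilon/3$, gives a finitely valued coefficient $a$. For each $\gamma$, it also gives an element of $\mathcal M(a,0)$ within $2\varepsilon/3$ of $P^{b^\gamma}$. The choice of the net completes the proof. ∎

## Appendix A. Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* If $a_n\to a$ almost everywhere, then $\varphi(a_n-a)\to0$ in $L^{d+1}$, and (3.1) follows from (F2).

Now assume (3.1), and let $y_n=(z_n,P_n)\in\mathcal G(a_n)$. By the Burkholder–Davis–Gundy inequality, $(P_n)$ is tight, and all moments of $\sup_{t\le T}|X_t|$ are bounded in $n$. Pass to any subsequence along which $z_n\to z$ and $P_n\to P$. Under $P$, the process $X$ is a martingale with the correct initial value. Below, $Z$ is formed with $z_n$ under $P_n$ and with $z$ under $P$.

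The bound (F2) passes to $P$ for continuous $f$ of compact support. The occupation measure of $P$ therefore has a density in $L^{(d+1)/d}$, and the bound holds for all Borel $f$.

Suppose that $f_m\to0$ boundedly and almost everywhere. Using (F2) on a large cube and the moment bound outside it, we obtain

$$
\sup_n\mathbb E^{P_n}\int_0^T|f_m(Z_t)|\,dt+\mathbb E^P\int_0^T|f_m(Z_t)|\,dt\longrightarrow0. \tag{A.1}
$$

Apply this to $f_m=1-\varphi_m$, where $\varphi_m\in C_c^\infty(U)$, $0\le\varphi_m\le1$ and $\varphi_m\to\mathbf 1_U$. Together with (3.1), it gives

$$
\mathbb E^{P_n}\left|\int_0^T(a_n-a)(Z_t)\,dt\right|\longrightarrow0\quad\text{for all }T. \tag{A.2}
$$

Let $S<T$, and let $\Psi$ be a bounded continuous function of the path up to time $S$. Then

$$
\mathbb E^{P_n}\Big[\Psi\Big(X_TX_T^\top-X_SX_S^\top-\int_S^Ta_n(Z_t)\,dt\Big)\Big]=0 .
$$

By (A.2), replacing $a_n$ by $a$ causes an error that vanishes as $n\to\infty$. By (A.1), replacing $a$ by a fine mollification causes an arbitrarily small error, uniformly under the laws $P_n$ and $P$. For a mollification we can let $n\to\infty$, by weak convergence and the moment bounds. Hence the identity holds with $P$ and $a$ in place of $P_n$ and $a_n$. Thus $P\in\mathcal M(a,z)$. ∎

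*Proof of Lemma 3.2.* We verify (3.1), with $U$ the union of the given open sets. It suffices to consider $\varphi$ supported in one of them, on which $c$ is split into $(c_k)$ along $\ell$.

Let $g$ be the $1$-periodic matrix-valued function equal to $(c_k-c)/w_\ell(c_k)$ on $I_k$. By (3.2), $g$ has mean zero. Almost everywhere on the support of $\varphi$,

$$
a_N-a=w_\ell(a_N)\,g(N\ell).
$$

Fix $(z,P)\in\mathcal G(a_N)$ and put $\Phi_t=\varphi(Z_t)$. The constants below do not depend on $N$, $z$ or $P$.

*Temporal direction.* The integral in (3.1) equals $\int_0^T\Phi_t\,g(N(t_0+t))\,dt$. As in [6], divide $[0,T]$ into intervals of length $1/N$, and freeze $\Phi$ at the left endpoint of each. The frozen integral vanishes on every complete interval, and the last interval contributes $O(1/N)$.

For $|t-t'|\le1/N$, we have $\mathbb E^P|\Phi_t-\Phi_{t'}|\le CN^{-1/2}$. The expectation in (3.1) is therefore at most $CN^{-1/2}$.

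*Spatial direction.* Let $\ell=e\cdot x$ and $Y=e\cdot X$, so that $d\langle Y\rangle_t=w_\ell(a_N(Z_t))\,dt$. The integral in (3.1) equals $\int_0^T\Phi_t\,g(NY_t)\,d\langle Y\rangle_t$.

Since $g$ has mean zero, there is a periodic $C^1$ function $\chi$, piecewise $C^2$, with $\chi''=g$. Put $H_t=2N^{-2}\chi(NY_t)$. Itô's formula, which is valid for such functions of one variable, gives

$$
dH_t=2N^{-1}\chi'(NY_t)\,dY_t+g(NY_t)\,d\langle Y\rangle_t .
$$

Integrating by parts, we find

$$
\int_0^T\Phi\,g(NY)\,d\langle Y\rangle
=\big[\Phi H\big]_0^T-\int_0^TH\,d\Phi-\langle\Phi,H\rangle_T-\frac2N\int_0^T\Phi\,\chi'(NY)\,dY .
$$

The process $\Phi$ is bounded and has bounded drift and volatility. So the first two terms on the right are $O(N^{-2})$ in $L^1(P)$, and the last two are $O(N^{-1})$.

In both cases (3.1) holds, and Lemma 3.1 gives $\Delta(a_N,a)\to0$. ∎
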